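# Minimax Rates for Nonlinear Objectives in a Model-free Markov Decision Process from a Single Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar asked how to maximize the stationary mean of a nonlinear function $L$ of the value function when one sample path is available and a generative model is not. We determine how long the path must be. Let the process have a large number $N$ of state-action pairs, discount horizon $H$ and mixing time $O(H)$. For target policies near the behaviour policy, the minimax error from $n$ transitions has order $\Omega_L(NH/(n\log N))$, where $\Omega_L$ is an explicit modulus of smoothness. This holds for every non-affine Lipschitz $L$ that is smooth near the two extreme values. Accuracy $\epsilon$ therefore takes $\Theta(NH/(\epsilon\log N))$ transitions for smooth $L$, and $\Theta(NH/(\epsilon^2\log N))$ if $L$ has a corner. For small $\epsilon$, the latter rate extends to arbitrary covered target policies. The lower bound holds however the actions along the path are chosen, whereas a generative model removes the dependence on $N$ entirely. We also obtain the optimal rates for measuring the error of a given value function and for learning the distribution of values over states.

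## 1 Summary of Notation

We write $\|\cdot\|$ for the sup norm of a function or the total variation norm of a signed measure. The total variation distance is $d_{TV}$, and $\mathrm{Poi}(\lambda)$ is the Poisson law. For continuous $f$ on an interval $I$, let $E_d(f;I)$ be its uniform distance from the polynomials of degree at most $d$. We omit $I$ when $I=[0,1]$. Put

$$\Delta_t^3f(x)=f(x+3t)-3f(x+2t)+3f(x+t)-f(x),\qquad \omega_3(f,h)=\sup_{0<t\le h}\ \sup_{0\le x\le1-3t}|\Delta_t^3f(x)|.$$

The modulus that governs our results is

$$\Omega_f(u)=u\Big(1+\sup_{\sqrt u\le h\le1}\frac{\omega_3(f,h)}{h^2}\Big),\qquad 0<u\le1. \tag{1}$$

We use four classical facts from approximation theory [4].

- **(F1)** For $0<h\le1$ there is $g\in C^3[0,1]$ with $\|f-g\|+h^3\|g'''\|\le C\omega_3(f,h)$. Moreover, $\|g\|_{C^3}\le C(\|g\|+\|g'''\|)$.
- **(F2)** Some signed measure $\sigma$ with $\|\sigma\|\le1$ annihilates all polynomials of degree at most $d$ and satisfies $\int f\,d\sigma=E_d(f)$.
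- **(F3)** For $I=[a,b]$ and $y>0$, let $\mathcal E_y=\{w\in\mathbb C:|w-a|+|w-b|\le(b-a)\cosh y\}$. A polynomial of degree at most $k$ that is bounded by $1$ on $I$ is bounded by $e^{ky}$ on $\mathcal E_y$. An entire function $q$ bounded by $A$ on $\mathcal E_y$ has $E_d(q;I)\le2Ae^{-dy}/(e^y-1)$.
- **(F4)** A polynomial of degree $d$ bounded by $1$ on $I$ has third derivative at most $C(d/|I|)^3$ in absolute value on the middle half of $I$.

Positive constants $c,C$ depend only on the number $C_0$ introduced below. A subscript $L$ allows dependence on $L$ as well. The symbol $o(1)$ refers to $N\to\infty$.

## 2 Introduction and Preliminaries

Consider a Markov decision process (MDP) with states $\mathbb S$, actions $\mathbb A$, an unknown transition kernel and rewards $R:\mathbb S\to[0,1]$, where $|\mathbb S||\mathbb A|\le N$. A stationary randomized policy $\pi$ induces a chain $P_\pi$ with stationary distribution $\nu_\pi$. Fix an integer $H\ge2$, put $\gamma=1-1/H$, and normalize the value function as

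$$V^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^tR\ \in[0,1]^{\mathbb S}.$$

### 2.1 Model Free Algorithms

An algorithm with a *generative model* can sample a transition from any state-action pair at any time. An algorithm with a *single sample path* sees $s_0,a_0,s_1,\dots,s_n$ and the rewards of these states. The initial state is arbitrary. The actions come from a behaviour policy $\pi_b$, whose chain and stationary distribution we denote by $P_b$ and $\nu_b$.

### 2.2 The Control Problem of Interest

**Problem Statement.** Given a finite policy class $\Pi$ and a performance function $L$, maximize

$$J(\pi)=\sum_s\nu_\pi(s)\,L(V^\pi(s))\qquad\text{over }\pi\in\Pi. \tag{2}$$

This is the problem of Joseph and Bhatnagar [10] without approximation error. They replace $V^\pi$ by its projection on given features. Their algorithm also replaces $\nu_\pi$ by $\nu_b$, and its analysis is asymptotic. We study (2) itself, with no features supplied. Parametric classes are covered in Remark 2.

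Fix an integer $C_0\ge6$ and put $\tau=C_0H$.

⊛ **Assumption (A1)** *The function $L:[0,1]\to[-1,1]$ is $1$-Lipschitz.*

⊛ **Assumption (A2)** *For $\pi\in\Pi\cup\{\pi_b\}$ and all $s,s'$, we have $d_{TV}(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot))\le1/2$.*

⊛ **Assumption (A3)** *For $\pi\in\Pi$ and all $s,a$, we have $\nu_\pi(s)\pi(a|s)\le C_0\,\nu_b(s)\pi_b(a|s)$.*

Stationary probabilities may be arbitrarily small. We write $\tau_b\le\tau$ for a known time at which the inequality in (A2) holds for $\pi_b$. One of our two algorithms also needs the following condition, which is implied by the closeness hypothesis in [10, Corollary 1].

⊛ **Assumption (A4)** *For $\pi\in\Pi$ and all $s,a$, we have $\pi(a|s)\le(1+1/H)\,\pi_b(a|s)$.*

We work with large state spaces. Throughout, $N$ is sufficiently large, $\alpha=1/(50C_0)$, and

$$u=\frac{NH}{n\log N},\qquad N^{-\alpha}\le u\le1,\qquad H\le N^\alpha,\qquad \log|\Pi|\le N^\alpha. \tag{3}$$

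We have not optimized $\alpha$ or the constants.

### 2.3 Motivation

A nonlinear $L$ makes the objective sensitive to how value is spread over the states. For example, $\min(v-c,0)$ penalizes states whose prospects fall below a level $c$. Two of the experiments in [10] use a quadratic $L$.

With a generative model, nested simulation evaluates (2) at a cost independent of $N$. Draw $O(\epsilon^{-2})$ nearly stationary states and run $O(\epsilon^{-2})$ rollouts from each. This uses $O(H\epsilon^{-4})$ transitions per policy in expectation.

A single path cannot return to a state on request. This is the double sampling obstacle of Baird [2], and it underlies the observation that the value error cannot be learned from features and rewards alone [14, Section 11.6]. For the related Bellman error, Duan, Jin and Li [5] prove that order $\sqrt{|\mathbb S|}$ samples are necessary. At the other extreme, one can learn all the values, which takes $NH/\epsilon^2$ transitions up to logarithms with a generative model [1]. These results leave the cost of (2) undetermined.

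The closest sharp results concern independent samples. A logarithmic saving over the alphabet size is known for entropy, $L_1$ distance and some divergences [15, 17, 9]. Related results hold for populations of coins with a fixed number of tosses each [16]. For Markov chains, the saving is known for the entropy rate [7], which is a weighted sum over rows of the kernel. In (2), every summand depends on the whole kernel, and $L$ is arbitrary.

**Goal of the Paper.** *To determine, for each performance function, the minimax error in (2) from one sample path.*

We prove three results.

1. Under (A1)–(A4), error $C\,\Omega_L(u)$ is achievable (Theorem 1).
2. Without (A4), error $C(\Omega_L(u)+u\tau_b\log^4N)$ is achievable, even if $\pi_b$ is unknown (Theorem 2).
3. If $L$ is not affine and is $C^2$ near $0$ and $1$, error $c_L\Omega_L(u)$ is unavoidable, whatever actions are taken (Theorem 3).

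Several ingredients come from earlier work. Accepting a large variance per coordinate in exchange for a small bias goes back to [11, 3], as do lower bounds by moment matching. The reweighting by $1/\lambda$ in Lemma 2 follows [17]. We also use deconvolution kernels [13], importance weights over a finite window [8], and trajectories assembled from stored transitions [6, 12].

Our contribution has three parts: an exact passage from counts to Gaussian observations that handles all $L$ at once, two ways to extract such counts from one path without losing a logarithm, and a product construction of hard priors for an arbitrary $L$.

## 3 Proposed Algorithms

### 3.1 Estimation at a Single State

Suppose we see a $\mathrm{Poi}(\lambda)$ number of independent bits with mean $v$. The next estimator of $L(v)$ does not know $\lambda$, and its bias is small even for some $\lambda$ well below one.

**Lemma 1.** *There is a function $\widehat L:\mathbb N_0^2\to\mathbb R$ with $\|\widehat L\|\le B:=CN^\alpha$ and the following property. If $\lambda>0$, $v\in[0,1]$, and $j_1\sim\mathrm{Poi}(\lambda v)$ and $j_0\sim\mathrm{Poi}(\lambda(1-v))$ are independent, then $|\mathbb E\widehat L(j_1,j_0)|\le C$ and*

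$$\big|\mathbb E\widehat L(j_1,j_0)-L(v)\big|\le C\,\Omega_L(u)\Big(1+\frac{n}{NH\lambda}\Big). \tag{4}$$

*Proof.* Put $\kappa^2=\alpha\log N$, and let $F(y)=L(y_1^2/|y|^2)$ for $y\in\mathbb R^2\setminus\{0\}$. Fix a smooth radial function $\psi$, supported in the unit disc and equal to $1$ near the origin.

Let $K$ have Fourier transform $\psi$. Then $K$ is a Schwartz function with integral $1$ whose first and second moments vanish. Let $D$ have Fourier transform $\psi(\xi/\kappa)e^{|\xi|^2/2}$. By Cauchy–Schwarz and Plancherel,

$$\|D\|_{L^1}\le C\big\|(1+|y|^2)D\big\|_{L^2}\le C\kappa^3e^{\kappa^2/2}\le CN^\alpha.$$

Let $\chi_m,\chi'_{m'}$ be the norms of independent standard Gaussian vectors in dimensions $m,m'$. Define

$$\widehat L(j_1,j_0)=\mathbb E\,(F*D)(\chi_{2j_1+1},\chi'_{2j_0+1}).$$

The bound on $\|\widehat L\|$ follows.

If $j\sim\mathrm{Poi}(x)$, then $\chi_{2j+1}$ has exactly the law of $|\sqrt{2x}+Z|$, where $Z$ is standard normal. This is the classical mixture representation of the noncentral chi-square law: both squares have Laplace transform $(1+2t)^{-1/2}e^{-2xt/(1+2t)}$.

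The function $F*D$ is even in each coordinate. Hence $\mathbb E\widehat L(j_1,j_0)$ is its mean under a standard Gaussian centred at $\sqrt{2\lambda}\,\theta$, where $\theta=(\sqrt v,\sqrt{1-v})$. Gaussian convolution cancels the factor $e^{|\xi|^2/2}$. Since $F$ is invariant under scaling,

$$\mathbb E\widehat L(j_1,j_0)=\int F(\theta+hy)K(y)\,dy,\qquad h=\frac1{\kappa\sqrt{2\lambda}}. \tag{5}$$

The integral is bounded by $C$, and $F(\theta)=L(v)$.

Suppose $h\le1$. Choose $g$ by (F1) and put $G(y)=g(y_1^2/|y|^2)$. Then $G(\theta+w)$ differs from its second-order Taylor polynomial at $\theta$ by at most $C\|g\|_{C^3}|w|^3$. This follows from Taylor's theorem for $|w|\le1/2$, and from boundedness otherwise. The vanishing moments of $K$ now bound the bias by

$$C\|L-g\|+Ch^3\|g\|_{C^3}\le C\big(\omega_3(L,h)+h^3\big)\le C\,\Omega_L(u)(1+h^2/u).$$

The last step uses monotonicity of $\omega_3$ when $h\le\sqrt u$, and (1) otherwise. For $h>1$ the final bound also holds, because (5) is bounded and $\Omega_L(u)\ge u$. Finally, $h^2/u=n/(2\alpha NH\lambda)$. ∎

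It remains to supply each state $s$ with such bits, of mean close to $V^\pi(s)$, so that the average of $1/\lambda$ under $\nu_\pi$ is $O(NH/n)$.

### 3.2 Target Policies Near the Behaviour Policy

Put $l=\lceil N^{3\alpha}\rceil$, $M=\lfloor n/(15l)\rfloor$, $\Lambda=N^\alpha$ and $T=\tau\lceil2\alpha\log_2N\rceil$. Write $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$. By (A4), $\gamma\rho_t\le1$.

> **Algorithm 1**
>
> 1. Cut the path into stretches of $3l$ transitions and discard the first $l$ of each. Call the remainder a *block*. A block *hits* $s$ if $s$ is among its first $l$ states. Form three groups of $M$, $3M$ and $M$ blocks.
> 2. Let $K_s$ count the blocks of the first group that hit $s$. Set $q_s=\Lambda/\max(\Lambda,K_s)$.
> 3. Take the first $M'\sim\mathrm{Poi}(M)$ blocks of the second group, and give up if $M'>3M$. For each $\pi$ and $s$:
>    - Keep each block that hits $s$ with probability $q_s$.
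>    - Follow each kept block from its first visit to $s$. At time $t$, continue with probability $\gamma\rho_t$. Otherwise stop and return a bit with mean $R(s_t)$. Return $0$ after $l$ continuations.
>    - Let $j_1,j_0$ count the ones and zeros. Let $f_\pi(s)$ be the mean of $\widehat L(j_1,j_0)$ over these coin tosses, with the blocks held fixed.
> 4. Let $\widehat J(\pi)$ be the average of $\rho_0\cdots\rho_{T-1}f_\pi(s_T)$ over the third group, with time counted from the start of each block. Output a maximizer of $\widehat J$.

**Theorem 1.** *Under (A1)–(A4), with probability $1-o(1)$,*

$$\max_{\pi\in\Pi}|\widehat J(\pi)-J(\pi)|\le C\,\Omega_L(u).$$

*In particular, the output is within $2C\,\Omega_L(u)$ of the optimum in (2).*

*Proof.* By (A2), the blocks can be coupled with independent stationary blocks, except with probability $n2^{-\lfloor l/\tau\rfloor}=o(1)$. We analyse independent blocks and treat the second group as unlimited, since $M'\le3M$ with probability $1-o(1)$. Note that $M\ge N^{1-4\alpha}$. Sums below run over states with $\nu_\pi(s)>0$.

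*Hitting probabilities.* Let $p_s\ge\nu_b(s)$ be the probability that a block hits $s$. Counting visits from the first hit onward gives

$$l\nu_b(s)\le p_s\sum_{t<l}P_b^t(s,s)\le p_s\big(l\nu_b(s)+2\tau\big).$$

Since $\nu_\pi\le C_0\nu_b$,

$$\sum_s\frac{\nu_\pi(s)}{Mp_s}\le\frac1M+\frac{2C_0\tau N}{Ml}\le\frac{CNH}{n}.$$

The block length cancels in the main term, so long blocks cost nothing.

By Chernoff's bound, with probability $1-o(1)$ every $s$ satisfies $Mp_s/2-\Lambda\le K_s\le2Mp_s+\Lambda$. Condition on such a first group and put $\lambda_s=Mp_sq_s$. Then $\lambda_s\le4\Lambda$ and $1/\lambda_s\le1/(Mp_s)+2/\Lambda$. As $1/\Lambda\le u\le NH/n$, we obtain

$$\sum_s\frac{\nu_\pi(s)}{\lambda_s}\le\frac{CNH}{n},\qquad \nu_\pi(s)q_s\le\frac{4C_0\Lambda}{M}. \tag{6}$$

*Bias.* At state $s_t$, the procedure in Step 3 continues with action $a$ with probability $\gamma\pi(a|s_t)$, and stops with probability $1-\gamma$. By the strong Markov property, its bit has mean

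$$\widetilde V(s)=(1-\gamma)\sum_{t<l}\gamma^tP_\pi^tR(s),$$

which is within $\gamma^l\le u$ of $V^\pi(s)$. By Poisson thinning, $j_1,j_0$ have the law in Lemma 1, with parameters $\lambda_s$ and $\widetilde V(s)$. Put $S=\sum_s\nu_\pi(s)f_\pi(s)$. Then (4), (6) and (A1) give

$$|\mathbb ES-J(\pi)|\le C\,\Omega_L(u).$$

*Fluctuation.* Replacing or adding one block affects at most $2l$ states. It changes $f_\pi(s)$ by at most $2Bq_s$, since the block matters only if it is kept. By (6), it changes $S$ by at most $\Delta=16C_0lB\Lambda/M$.

Except with probability $Ce^{-cM^{0.2}}$, we have $|M'-M|\le M^{0.6}$ and, by McDiarmid's inequality, $|S-\mathbb E[S|M']|\le\Delta M^{0.6}$. Also, $\mathbb E[S|M']$ is $\Delta$-Lipschitz in $M'$. On this event,

$$|S-\mathbb ES|\le3\Delta M^{0.6}\le CN^{5\alpha}M^{-0.4}\le N^{-\alpha}.$$

*Stationary weights.* Given $f_\pi$, the terms in Step 4 are independent with mean $\nu_bP_\pi^Tf_\pi$. By (A2), this is within $2BN^{-2\alpha}\le CN^{-\alpha}$ of $S$. Each term is bounded by $Be^{T/H}\le CN^{\alpha+0.06}$. By Hoeffding's inequality, their average is within $N^{-\alpha}$ of its mean, except with probability $2e^{-cM^{0.2}}$.

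Since $N^{-\alpha}\le u\le\Omega_L(u)$, a union bound over $\Pi$ completes the proof. ∎

### 3.3 Arbitrary Target Policies

Without (A4), the path need not contain long stretches that resemble $\pi$. We assemble them from single transitions instead. In this subsection, put

$$T=\tau\lceil\log_2N\rceil,\quad M=\lceil N^{6\alpha}\rceil,\quad \Lambda=N^\alpha,\quad Q=M(\Lambda+2)T,\quad \Gamma=C_1\tau_b\log^2N,$$

where $C_1$ is a large constant. Note that $Q^2\le N$.

Let $n_1(z)$ count the visits to $z=(s,a)$ in the first half of the path. The *capacity* of $z$ is $k(z)=\lfloor n_1(z)/8\rfloor$ if $n_1(z)\ge10\Gamma$, and zero otherwise. The *stack* of $z$ lists, in order, the states that follow $z$ in the second half.

A *walk* draws actions from $\pi$ and takes each transition from the first unread entry of the relevant stack. Reading from $z$ costs $1/k(z)$, with $1/0=\infty$. The walk is *aborted* just before its total cost would exceed $1/\log^2N$.

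A *rollout* is a walk that stops before each step with probability $1-\gamma$ and then returns a bit whose mean is the current reward. It returns $0$ if it is aborted or completes $T$ steps. Its *charge* is its cost plus $1/\Lambda$.

> **Algorithm 2**
>
> For each $\pi$, start from the original stacks and capacities and make $M$ probes as follows.
>
> 1. Draw a state with probability proportional to $\sum_ak(s,a)$. Make two consecutive walks of $T$ steps. If either is aborted, the probe fails and goes to Step 4. Otherwise let $s$ be the final state.
> 2. Run rollouts from $s$ until their total charge reaches $1/10$. Let $t$ be their number.
> 3. Run $\mathrm{Poi}(t)$ further rollouts from $s$, and output $\widehat L(j_1,j_0)$ computed from their bits. If their total charge exceeds $1/2$, stop and output $0$.
> 4. Set $k(z)=0$ for each pair read in this probe that has $k(z)<Q$.
>
> Let $\widehat J(\pi)$ be the mean output of the successful probes, clipped to $[-1,1]$. Use $0$ if the procedure is undefined. Output a maximizer of $\widehat J$.

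**Theorem 2.** *Under (A1)–(A3), with probability $1-o(1)$,*

$$\max_{\pi\in\Pi}|\widehat J(\pi)-J(\pi)|\le C\big(\Omega_L(u)+\eta\big),\qquad \eta=u\,\tau_b\log^4N.$$

*Proof.* We may assume that $\eta$ is below a small constant. Write $\mu(z)=\nu_b(s)\pi_b(a|s)$ and $\mu_\pi(z)=\nu_\pi(s)\pi(a|s)$.

*Capacities.* Split the times in each half of the path into progressions of step $\tau_b\lceil4\log_2N\rceil$. Apart from its first term, each progression can be coupled with an independent sample from $\mu$, with total failure probability $o(1)$. Apply Chernoff's bound to each progression and sum. With probability $1-o(1)$, every visit count in either half lies between $n\mu(z)/4-\Gamma$ and $n\mu(z)+\Gamma$. On this event each stack has at least $k(z)$ entries, and

$$n\mu(z)/40\le k(z)\le n\mu(z)\ \text{ if }k(z)>0,\qquad n\mu(z)\le44\Gamma\ \text{ if }k(z)=0. \tag{7}$$

A probe has total cost at most $1$ and contains at most $\Lambda+2$ walks. Thus a stack with $k(z)<Q$ is read in only one probe, at most $k(z)$ times. Any other stack is read at most $Q$ times in total. No stack runs out.

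Condition on a first half satisfying (7). The second half can be generated from independent infinite stacks, with entries drawn from the transition kernel. We analyse the algorithm on those stacks. Each entry is read once, so walks have the dynamics of $P_\pi$ until they are aborted.

Now fix a probe and condition on all earlier probes. Step 4 has removed at most $Q$ pairs, each of $\mu$-mass at most $40Q/n$. By (7) and (A3), the current capacities satisfy

$$\mu_\pi\{k=0\}\le\frac{C\Gamma N}{n},\qquad \sum_{z:\,k(z)>0}\frac{\mu_\pi(z)}{k(z)}\le\frac{CN}{n}. \tag{8}$$

By a union bound and Markov's inequality, a walk of at most $T$ steps started from $\nu_\pi$ is aborted with probability at most $CT(\Gamma+\log^2N)N/n\le C\eta$.

*The probed state.* By (7), the starting distribution in Step 1 is at least $(40C_0)^{-1}\sum_{a:\,k(s,a)>0}\mu_\pi(s,a)$. Hence the first walk finishes with probability at least $c$.

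Imagine continuing both walks regardless of cost. The state after $T$ steps has law within $1/N$ of $\nu_\pi$, so the second walk violates its budget with probability at most $C\eta$. Conditional on any outcome of the first walk, the state after $2T$ steps also has law within $1/N$ of $\nu_\pi$. Therefore the probe succeeds with probability at least $c$. Given success, the law of $s$ is within $C\eta$ of $\nu_\pi$.

*The output.* Let $\widetilde V(s)$ and $\bar c(s)$ be the mean bit and mean charge of a rollout from $s$. The abort bound and (8) give

$$\sum_s\nu_\pi(s)|\widetilde V(s)-V^\pi(s)|\le C\eta,\qquad \sum_s\nu_\pi(s)\bar c(s)\le\frac{CNH}{n}. \tag{9}$$

Charges are at most $2/\log^2N$. By Chernoff's bound, except with probability $e^{-c\log^2N}$, we have $1/20\le t\bar c(s)\le1/5$ and Step 3 is not cut short. The exceptional event changes the mean output by at most $CBe^{-c\log^2N}\le1/N$.

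Given $s$ and $t$, the uncut counts in Step 3 have the law in Lemma 1 with $\lambda=t$. The mean output $g(s)$ therefore satisfies $|g(s)|\le C$ and

$$|g(s)-L(\widetilde V(s))|\le C\,\Omega_L(u)\Big(1+\frac{n\bar c(s)}{NH}\Big).$$

Since $g$ is bounded by a constant, replacing the law of $s$ by $\nu_\pi$ costs $C\eta$. By (9), the mean output given success is within $C(\Omega_L(u)+\eta)$ of $J(\pi)$.

*Averaging.* Let $I_i$ indicate success of probe $i$, and let $Y_i$ be its output, with $Y_i=0$ on failure. Apply Azuma's inequality to $I_i$ and to $Y_i-J(\pi)I_i$, each centred at its conditional mean. Except with probability $Ce^{-cN^{2\alpha}}$,

$$\sum_iI_i\ge cM,\qquad \Big|\sum_i\big(Y_i-J(\pi)I_i\big)\Big|\le CM\big(\Omega_L(u)+\eta+N^{-\alpha}\big).$$

Divide and take a union bound over $\Pi$. ∎

**Remark 1.** Both proofs allow a different function $L_s$ at each state, with $\omega_3$ replaced by its maximum over $s$. Outside one event of probability $o(1)$, the failure probability for each pair $(\pi,L)$ is at most $Ce^{-cN^{2\alpha}}$. Both theorems thus hold simultaneously for $e^{N^\alpha}$ performance functions.

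**Remark 2.** Changing every action distribution by at most $t$ in total variation changes $V^\pi$ by at most $Ht$, and $\nu_\pi$ by at most $2\tau t$. A Gibbs class with $k_2$ parameters, bounded features and a bounded parameter set can therefore be replaced by a grid of $N^{O(k_2)}$ policies. If the class satisfies the assumptions, both theorems give global optimization over it for $k_2\le N^{\alpha/2}$.

## 4 A Lower Bound for Every Choice of the Behaviour Policy

We first construct two populations of states that produce almost the same data but have different mean performance.

**Lemma 2.** *Let $d,k\ge1$ be integers, let $f$ be continuous on $[0,1]$, and put $\lambda_*=d^2/(1500k)$. There are probability measures $\mu_+,\mu_-$ for $(\lambda,v)\in[0,100k^2\lambda_*]\times[0,1]$ such that:*

1. *$\mathbb E_+\lambda=\mathbb E_-\lambda\le2\lambda_*$ and $\mathbb E_+[\lambda v]=\mathbb E_-[\lambda v]$;*
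2. *$\mathbb E_+[\lambda f(v)]-\mathbb E_-[\lambda f(v)]=\lambda_*E_d(f)$;*
3. *the two mixtures of $\mathrm{Poi}(\lambda v)\otimes\mathrm{Poi}(\lambda(1-v))$ are within $2de^{-3k/4}$ in total variation.*

*Proof.* Take $\sigma$ from (F2). Below we choose a signed measure $\varrho$ on $[\lambda_*,100k^2\lambda_*]$ with total mass $1$ and $\|\varrho\|\le2$. Define

$$\xi(d\lambda,dv)=\frac{\lambda_*}{\lambda}\,\varrho(d\lambda)\,\sigma(dv).$$

Its positive and negative parts have equal mass, at most $1$. Complete each to a probability measure by adding mass at $(0,0)$. This gives $\mu_\pm$ with $\mu_+-\mu_-=\xi$, and properties 1 and 2 follow from (F2). It remains to choose $\varrho$ so that property 3 holds.

*Case $d\ge k$.* Let $\varrho$ be the point mass at $\lambda_*$. At this intensity, the probability $q(v)$ of any set of count pairs extends to an entire function with

$$|q(v)|\le\exp\big(\lambda_*(|v|+|1-v|-1)\big).$$

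For $y=k/d\le1$, this is at most $e^{\lambda_*y^2}=e^{k/1500}$ on $\mathcal E_y$. By (F3), $|\int q\,d\sigma|\le E_d(q)\le2de^{-3k/4}$.

*Case $d<k$.* Let $I=[\lambda_*,k/15]$. We claim that every polynomial

$$U(w)=1+\sum_{j=d}^{k-1}c_jw^j$$

has sup norm at least $1/2$ on $I$. Suppose not. The circle $|w|=4\lambda_*$ lies in $\mathcal E_y$ with $\cosh y=1+300\lambda_*/k$, and then $ky\le\sqrt{0.4}\,d<d\log2$. By (F3), $|U|\le2^{d-1}$ on this circle. Since $1-U$ vanishes to order $d$ at zero, the maximum principle gives

$$|1-U(\lambda_*)|\le4^{-d}(1+2^{d-1})\le1/2,$$

a contradiction.

By Hahn–Banach, some $\varrho$ on $I$ has mass $1$, norm at most $2$, and vanishing moments of orders $d,\dots,k-1$. Expand the factor $e^{-\lambda}$ in the joint Poisson probabilities. Each resulting term is a multiple of $\lambda^tv^j(1-v)^{j'}$ with $j+j'\le t$. Its integral against $\xi$ vanishes because of $\sigma$ when $t\le d$, and because of $\varrho$ when $d<t\le k$. The total variation distance is therefore at most

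$$\sum_{t>k}\frac{(2k/15)^t}{t!}\le\sum_{t>k}\Big(\frac{2e}{15}\Big)^t\le e^{-k}.\qquad∎$$

**Theorem 3.** *Let $L$ satisfy (A1) and not be affine. There is a family of MDPs with three actions and policies $\pi_b$, $\Pi=\{\pi_1,\pi_2\}$ satisfying (A2)–(A4), for which the following holds. Suppose an algorithm follows one path of $n$ transitions, choosing actions by any adaptive rule. Suppose also that on each member of the family it returns an $\epsilon$-optimal policy of $\Pi$ with probability at least $3/4$. Then, for $N\ge C_L$, we have $\epsilon\ge c_Lu$. If $L$ is $C^2$ near $0$ and $1$, then*

$$\epsilon\ge c_L\,\Omega_L(u).$$

*The same bounds hold for estimating $J(\pi_1)$ within $\epsilon$.*

*Proof.* Choose $x_0\in(0,1)$ such that $L$ is affine in no neighbourhood of $x_0$. Fix $0<\delta<\min(x_0,1-x_0)$. For the second bound, also require that $L$ be $C^2$ on $[0,2\delta]$ and $[1-2\delta,1]$. Let $x\in[\delta,1-\delta]$, $p=1/H$ and $m=\lfloor N/13\rfloor$.

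*The process.* A state is a pair $(y,g)$ with a flag $g\in\{1,2\}$. The component $y$ is $+$, $-$, or a *site* $(g',i)$ with $g'\in\{1,2\}$ and $0\le i\le m$. Each site has parameters $\lambda_{g',i}\ge0$ and $v_{g',i}\in[0,1]$. Rewards are $x$ at sites and $x\pm\delta$ at $\pm$. The initial state is $(+,1)$.

Action $0$ keeps the flag, and action $a\in\{1,2\}$ sets it to $a$. Independently of the action, $y$ moves as follows.

- With probability $p$ there is a *reset* to a site $(g,i)$, where $g$ is the current flag and $i$ has probability $w_{g,i}=\lambda_{g,i}/\sum_j\lambda_{g,j}$.
- With probability $p$ there is an *exit*. A site $(g',i)$ moves to $+$ with probability $v_{g',i}$ and to $-$ otherwise. The values $\pm$ do not move.
- Otherwise $y$ is unchanged.

There are $12m+24\le N$ state-action pairs. In every state, the probabilities of actions $(0,1,2)$ are

$$\pi_b=(1-p,\tfrac p2,\tfrac p2),\qquad \pi_1=(1-\tfrac p2,\tfrac p2,0),\qquad \pi_2=(1-\tfrac p2,0,\tfrac p2).$$

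Assumption (A4) holds because $p\le1/2$. Two copies driven by the same randomness meet after a nonzero action and a subsequent reset. This takes mean time at most $3H$, which gives (A2).

Under $\pi_b$, the stationary flag equals $g$ at any two given times with probability at least $1/4$, independently of the reset and exit clocks. Apply this to the last reset and the present time. It gives $\nu_{\pi_g}\le4\nu_b$, and hence (A3).

*The objective.* Under $\pi_g$, site $(g,i)$ has stationary mass $w_{g,i}/2$. The values $+$ and $-$ have masses $\bar v_g/2$ and $(1-\bar v_g)/2$, where $\bar v_g=\sum_iw_{g,i}v_{g,i}$. On the recurrent class, the Bellman equation gives

$$V(g,i)=x+\beta(2v_{g,i}-1)+\gamma\beta(2\bar v_g-1),\qquad V(\pm)=x\pm\frac{\delta}{1+\gamma}+\gamma\beta(2\bar v_g-1),$$

where $\beta=\gamma\delta/((1+\gamma)(1+2\gamma))\in[\delta/6,\delta]$. Put $f(v)=L(x+\beta(2v-1))$. By (A1),

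$$J(\pi_g)=J_0+\tfrac12\sum_iw_{g,i}f(v_{g,i})+O\big(|\bar v_g-\tfrac12|\big), \tag{10}$$

where $J_0$ does not depend on the site parameters.

*Two hypotheses.* Fix an integer $1\le d\le2/\sqrt u$ and apply Lemma 2 with $k=\lceil4\log N\rceil$. Under the first hypothesis, draw the parameters of sites $1,\dots,m$ independently from $\mu_+$ in group $1$ and from $\mu_-$ in group $2$. Under the second, exchange the groups.

In both groups, give site $0$ the weight $\lambda_0=\max(4n/H,\,2m\lambda_*)$ and the parameter $v_0$ solving

$$\lambda_0(v_0-\tfrac12)+m\,\mathbb E_\pm[\lambda(v-\tfrac12)]=0.$$

By property 1, $v_0$ lies in $[0,1]$ and does not depend on the sign.

The sums of $\lambda$, $\lambda v$ and $\lambda f(v)$ over a group have standard deviations at most $50k^2\lambda_0/\sqrt m$. By Chebyshev's inequality and (10), with probability $1-o(1)$ a group drawn from $\mu_\pm$ has objective within $CN^{-1/3}$ of a deterministic number $J_\pm$. Properties 1 and 2 give

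$$J_+-J_-\ge\frac{m\lambda_*}{4\lambda_0}E_d(f)\ge c\,d^2u\,E_d(f).$$

*Indistinguishability.* Give an observer independent counts $\mathrm{Poi}(\lambda v)$ and $\mathrm{Poi}(\lambda(1-v))$ for every site. By property 3, their laws under the two hypotheses are within $4mde^{-3k/4}=o(1)$.

Listing the counted items of a group in random order produces independent pairs consisting of a site and an exit sign, with the correct law. Each list has at least $2n/H$ entries with probability $1-o(1)$. The observer simulates the path by using one pair at each reset, keeping the sign for a possible exit. Whatever the actions, there are at most $2n/H$ resets with probability $1-o(1)$. Thus the two laws of the path are also within $o(1)$.

If $J_+-J_-$ exceeded $2\epsilon+2CN^{-1/3}$, then either an $\epsilon$-optimal policy or an $\epsilon$-accurate estimate would identify the hypothesis with probability $3/4-o(1)$. This is impossible. Writing $Y=(\epsilon+N^{-1/3})/u$, we conclude that

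$$E_d\big(L;[x-\beta,x+\beta]\big)\le\frac{CY}{d^2}\qquad\text{for all }x\in[\delta,1-\delta]\text{ and }1\le d\le\frac2{\sqrt u}. \tag{11}$$

Taking $d=1$ and $x=x_0$ gives $Y\ge c_L$. Since $u\ge N^{-\alpha}$, the first bound follows.

*From polynomials to the modulus.* Let $\sqrt u\le h\le\delta/36$ and $0<t\le h$. Choose $r$ with $1/h\le2^r\le2/h$. For $x\in[\delta,1-\delta]$, let $U_j$ be a best approximant of degree $2^j$ in (11). Then $U_0$ is affine and $\|U_j-U_{j-1}\|\le CY4^{-j}$. The interval $[x,x+3t]$ lies in the middle half of $[x-\beta,x+\beta]$, so (F4) gives

$$|\Delta_t^3L(x)|\le CY4^{-r}+C\delta^{-3}t^3\sum_{j=1}^r8^j\,Y4^{-j}\le C_LYh^2.$$

For the remaining $x$, smoothness near the endpoints gives $|\Delta_t^3L(x)|\le C_Lh^2$. For $h>\delta/36$, boundedness gives $\omega_3(L,h)\le C_Lh^2$. As $Y\ge c_L$, it follows that

$$\Omega_L(u)\le C_LuY=C_L(\epsilon+N^{-1/3}).$$

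Since $\Omega_L(u)\ge N^{-\alpha}$, the last term can be absorbed. ∎

Theorems 1 and 3 give our main result.

**Theorem 4.** *Let $L$ satisfy (A1), be $C^2$ near $0$ and $1$, and not be affine. In the range (3), over instances satisfying (A2)–(A4), the minimax errors of policy search and policy evaluation at confidence $3/4$ both have order*

$$\Omega_L\Big(\frac{NH}{n\log N}\Big).$$

*The implied constants depend only on $L$ and $C_0$.*

## 5 Illustrations

### 5.1 Path Lengths for Particular Performance Functions

For $N^{-\alpha/3}\le\epsilon\le c_L$, Theorem 4 gives the following optimal orders. Here $0<c<1$, and $L$ is rescaled if necessary to satisfy (A1).

| Performance function | $\Omega_L(u)$ | Path length |
|---|---|---|
| $C^2$ and not affine, such as $v^2$ | $u$ | $NH/(\epsilon\log N)$ |
| $\lvert v-c\rvert^r$ with $1<r<2$ | $u^{r/2}$ | $NH/(\epsilon^{2/r}\log N)$ |
| $\lvert v-c\rvert$ or $\min(v-c,0)$ | $\sqrt u$ | $NH/(\epsilon^2\log N)$ |

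By Theorem 2, the last row remains valid without (A4) when $\epsilon\le1/(H\log^4N)$. For fixed $H$ and $\epsilon$, a path of the length in the table visits only a vanishing fraction of the $N$ pairs.

### 5.2 When a Single Path Can Replace a Generative Model

**Corollary 1.** *Under (A1)–(A4), with $H$ and $|\Pi|\ge2$ fixed, every accuracy is achievable with a path length independent of $N$ if and only if $L$ is affine.*

*Proof.* If $L$ is not affine, apply the first bound of Theorem 3. If $L$ is affine, then $J(\pi)=\sum_s\nu_\pi(s)L(R(s))$, because $\nu_\pi V^\pi=\nu_\pi R$. Use Step 4 of Algorithm 1 with $f_\pi=L\circ R$, a window of length $O(H\log(1/\epsilon))$, and separated blocks. The weights, the gaps and the number of blocks can all be bounded independently of $N$. ∎

### 5.3 Measuring the Error of a Value Function

**Corollary 2.** *Let the path follow a policy $\pi$ satisfying (A2), and let $f:\mathbb S\to[0,1]$ be given. For $N^{-\alpha/3}\le\epsilon\le c$, the minimax path length for estimating $\sum_s\nu_\pi(s)(V^\pi(s)-f(s))^2$ within $\epsilon$ has order $NH/(\epsilon\log N)$. For the mean absolute error it has order $NH/(\epsilon^2\log N)$.*

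*Proof.* Assumptions (A3) and (A4) hold trivially. The upper bounds follow from Theorem 1 and Remark 1. For the lower bounds, take $f\equiv1/2$ in Theorem 3 and draw the actions from $\pi_1$. ∎

### 5.4 Learning the Distribution of Values

**Corollary 3.** *Under (A2)–(A4), one path yields estimates of the law of $V^\pi(s)$, $s\sim\nu_\pi$, with Wasserstein-1 error at most $C\sqrt u$ for all $\pi\in\Pi$, with probability $1-o(1)$. This order is optimal.*

*Proof.* Every $1$-Lipschitz $L$ has $\Omega_L(u)\le C\sqrt u$. Those with $L(0)=0$ admit a $\sqrt u$-net of size $e^{C/\sqrt u}\le e^{N^\alpha}$. By Remark 1, we can estimate all their means within $C\sqrt u$. Choose a probability measure on $[0,1]$ that minimizes the largest discrepancy from these estimates. The true law has discrepancy at most $C\sqrt u$, so Kantorovich duality gives the upper bound. The lower bound is Theorem 3 with $L(v)=|v-1/2|$. ∎

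## 6 Conclusion

We determined the minimax error for a nonlinear function of the value function from a single sample path. In the worst case, every nonlinearity costs a path length of order at least $NH/\log N$, and the smoothness of $L$ fixes the dependence on accuracy through (1). No choice of behaviour policy improves this worst case.

Without (A4), our bounds for smooth $L$ differ by a factor $\tau_b\log^4N$. We have also not determined the rate for singularities of $L$ at the extreme values, or for horizons and accuracies outside (3).
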